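# Misalignment Despite Learning: When Model Predictive Game Controllers Can Locally Learn Each Other's Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive game (MPG) controller plans with a conjecture of the other agents' objectives, and wrong conjectures can destabilize the closed loop. The usual remedy is to estimate those objectives online. This paper determines when that remedy can work if several agents apply it at once. We consider linear-quadratic games in which each agent has as many private cost parameters as inputs, near a stable steady state where the MPG law is smooth and nondegenerate. A learning controller may be any continuous, time-invariant, finite-dimensional system. It must come to rest at the correct action whether the other agents are informed or are also learning. For scalar inputs, or for two agents, such controllers exist if and only if one explicit matrix has positive block principal minors. In general this condition is necessary, and we give an exact criterion for smooth, exponentially convergent controllers. For scalar inputs, averaging past estimates with power-law weights succeeds whenever any learning controller does, including in games where ordinary least squares diverges. The condition can fail in a strongly monotone potential game with two agents and two states. In that game, without input bounds, all fixed conjectures give a stable loop, but mutual least-squares learning can make the state unbounded. For unconstrained games with unknown linear cost terms, a shared clock removes the obstruction.

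## I. INTRODUCTION

Vehicles, robots and firms that share an environment must anticipate one another. An MPG controller does so by solving a finite-horizon game at every time step and applying its own first action. When all agents solve the same game, stability can be certified by dissipativity [1], obtained from terminal costs [2], or enforced by a filter [3].

Separately designed agents seldom solve the same game, because their objectives are private. The resulting loss in static games is studied in [4]. Yıldırım, Collins and Ferguson [5] showed that individually stabilizing conjectures can be unstable in combination, and gave a sufficient condition for stability when the conjectures are fixed.

The natural response to misalignment is to revise the conjectures. Inverse-game methods fit cost parameters so that observed actions agree with an equilibrium [6]–[8]. This fit treats the observed agents as informed. If they are also learning, their actions reflect their own estimation errors, and the estimators form a feedback loop. Such loops are known to fail for particular estimators [9], which has motivated estimators that model the other agent's learning [10]. For least squares, related loops have long been studied in economics [11]. These results concern given algorithms. They leave open whether a failure is a defect of the estimator or a property of the game.

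The requirement that a rule succeed both against fixed opponents and against other learners goes back at least to [12]. For finite games, limits on learning have been derived from uncoupledness [13] and from the index of an equilibrium [14]. The closest such result is that of Toonsi and Shamma [15], who use strong stabilization to show that some mixed equilibria cannot be learned with internally stable higher-order dynamics. In process control, determinant conditions limit decentralized integral control of linear plants [16], [17]. Our necessary condition is of the same type. Here, however, the game is strongly monotone, so its unique equilibrium plan is easy to compute by gradient play. The obstruction appears when that game is played in a receding horizon.

This paper makes three contributions, for games with as many private parameters as inputs and near a nondegenerate steady state: 1) we prove an obstruction that applies to all continuous, time-invariant learning controllers that come to rest, regardless of their dimension or structure; 2) we prove the converse when at most two agents have vector inputs, give an exact criterion for smooth, exponentially convergent controllers in all dimensions, and exhibit one family of estimators that attains the limit for scalar inputs; and 3) we show that at long horizons, potential games approximate every possible value of the matrix that decides learnability.

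## II. MODEL SETUP

### A. Model Predictive Games with Private Objectives

Agents $N=\{1,\dots,n\}$, $n\ge2$, act on a common state $x\in\mathbb R^d$ through
$$x_{t+1}=Ax_t+\sum_{i\in N}B_iu_{i,t}=Ax_t+Bu_t. \tag{1}$$
The input $u_i$ lies in a closed convex set $\mathcal U_i\subseteq\mathbb R^{m_i}$, and $m=\sum_i m_i$. The stage costs have the form used in [5],
$$g_i=x^\top Q_i(\theta_i)x+x^\top q_i(\theta_i)+u^\top R_i(\theta_i)u, \tag{2}$$
with $Q_i$ and $R_i$ symmetric. The weights are known $C^1$ functions of a private *type* $\theta_i\in\mathbb R^{m_i}$. We give the type the dimension of the input because this is how many numbers an agent reveals at a steady state.

Given an initial state $x$ and a type profile $\theta$, agent $i$ minimizes the sum of $g_i$ over stages $0,\dots,K-1$. We assume that the pseudo-gradient of this game is strongly monotone, so the open-loop Nash equilibrium is unique. Its first joint action is denoted $\kappa(x;\theta)$. The game is a *potential game* if the Jacobian of the pseudo-gradient is symmetric.

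Let $\theta^\star$ be the true profile. An *informed* agent $i$ applies $\kappa_i(x;\theta^\star)$. An agent $j$ holding a conjecture $\theta^{(j)}$, with $\theta^{(j)}_j=\theta_j^\star$, applies $\kappa_j(x;\theta^{(j)})$. Fixed conjectures give the heterogeneous loop of [5]. We fix a steady state of the informed loop,
$$x^\star=Ax^\star+Bu^\star,\qquad u^\star=\kappa(x^\star;\theta^\star).$$

In the *affine case*, the inputs are unconstrained, $Q_i$ and $R_i$ are constant, and $q_i$ is affine in $\theta_i$. This models unknown targets or prices, and it makes $\kappa$ affine in $(x,\theta)$.

Vectors and matrices are partitioned by agent. The subscript $S\subseteq N$ selects the blocks in $S$, and $-j$ stands for $N\setminus\{j\}$. A matrix is *Schur* if its eigenvalues lie in the open unit disc.

### B. MPG Controllers That Learn

Every agent observes $x_t$ before acting and $u_t$ afterwards. The *fit* $\vartheta_t^{(j)}$ is the profile that explains what agent $j$ has just seen:
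$$\kappa_{-j}(x_t;\vartheta^{(j)}_t)=u_{-j,t},\qquad \vartheta^{(j)}_{j,t}=\theta_j^\star. \tag{3}$$
A standard update is
$$\theta^{(j)}_{t+1}=(1-\eta_t)\theta^{(j)}_t+\eta_t\vartheta^{(j)}_t,\qquad \eta_t\in[0,1]. \tag{4}$$
In the affine case, $\eta_t=1/(t+2)$ gives recursive least squares, and a constant $\eta_t$ gives least squares with exponential forgetting.

To obtain limits that do not depend on the estimator, we define a *learning controller* for agent $j$ as any system
$$\xi_{j,t+1}=f_j(\xi_{j,t},x_t,u_t),\qquad u_{j,t}=h_j(\xi_{j,t},x_t), \tag{5}$$
with a state $\xi_j$ of any finite dimension and a rest point $\xi_j^\star$ satisfying
$$f_j(\xi_j^\star,x^\star,u^\star)=\xi_j^\star,\qquad h_j(\xi_j^\star,x^\star)=u_j^\star .$$
The maps need only be defined and continuous near this point. The state $\xi_j$ may hold past data, covariances, or models of the other agents' estimators. The controller does not have to solve a game.

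For $S\subseteq N$, let $\Sigma_S$ be the closed loop in which the agents in $S$ run (5) and the others are informed. Stability of $\Sigma_S$ always refers to local stability of $(x^\star,\xi_S^\star)$. The rest point is the same for all $S$, because an agent is not told who else is learning.

**Definition 1** (Exactness). Controller $j$ is *exact* if the following holds for all $(\xi_j,x,\theta)$ near $(\xi_j^\star,x^\star,\theta^\star)$ with $\theta_j=\theta_j^\star$. If $(x,\xi_j)$ is an equilibrium of the loop in which the other agents apply $\kappa_{-j}(\cdot\,;\theta)$, then $h_j(\xi_j,x)=\kappa_j(x;\theta)$.

An exact controller does not come to rest at a wrong action against informed opponents of any nearby type. Without this requirement, the answer $\theta^\star$ could simply be built in.

**Definition 2** (Learnability). The game is *learnable* at $(x^\star,\theta^\star)$ if there are exact learning controllers for which every $\Sigma_S$ is asymptotically stable. It is *smoothly learnable* if, in addition, the controllers can be chosen $C^1$ with the Jacobian of every $\Sigma_S$ Schur.

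For two agents, each controller must work against an informed opponent, and the two must work together.

## III. LEARNABILITY ANALYSIS

### A. Motivating Example

Consider two agents with scalar, unconstrained inputs and
$$x_{t+1}=\begin{bmatrix}-2&-2\\2&2\end{bmatrix}x_t+u_t,\qquad g_i=15\|x-\theta_iE_i\|^2+u_i^2,$$
where $E_i$ is the $i$th unit vector. Each agent actuates one coordinate and has a private target for it. The plant is stable since $A^2=0$, and the game is a strongly monotone potential game. Appendix A shows that for every horizon $K\ge4$,
$$\kappa(x;\theta)=-\frac{15}{16}Ax-\frac{15}{992}\begin{bmatrix}107&225\\45&39\end{bmatrix}\theta . \tag{6}$$
Every pair of fixed conjectures therefore gives a globally stable loop with matrix $A/16$. Against an informed opponent, the very first fit is correct.

Now suppose agent 1 overestimates $\theta_2^\star$ by $\delta_1$ and agent 2 overestimates $\theta_1^\star$ by $\delta_2$. By (3) and (6), their next fits have errors
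$$\tfrac{45}{39}\,\delta_2\qquad\text{and}\qquad\tfrac{225}{107}\,\delta_1 .$$
Both factors exceed one. If the initial errors are positive, however small, then no averaging of the initial conjectures and past fits brings either error below the smaller initial one. Under (4), $\min(\delta_1,\delta_2)$ grows at each step by a factor of at least $1+2\eta_t/13$. When $\sum_t\eta_t=\infty$, the errors diverge. Then $x_{t+1}-Ax_t/16$ diverges, so the state is unbounded.

The next subsection shows that no other choice of controllers of the form (5) makes this game learnable.

### B. Learnability Conditions

**Assumption 1.**

(i) The map $\kappa$ is $C^1$ near $(x^\star,\theta^\star)$.

(ii) The matrix $A_\star=A+B\,\partial_x\kappa(x^\star;\theta^\star)$ is Schur.

(iii) For $J=\partial_\theta\kappa(x^\star;\theta^\star)$, the block $J_{SS}$ is invertible for every nonempty $S\subseteq N$.

Item (i) holds, for example, if the equilibrium plan at $x^\star$ lies in the interior of the constraint set. Item (ii) says that the informed loop is stable. The plant itself may be unstable. Item (iii) makes the fits locally unique and excludes borderline cases.

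Let $W=J^{-1}$. By Jacobi's identity for complementary minors, every $W_{SS}$ is invertible. Define the *interaction matrix*
$$M=\operatorname{blkdiag}(W_{11},\dots,W_{nn})^{-1}W,\qquad \Gamma=I-M. \tag{7}$$
The diagonal blocks of $\Gamma$ vanish, and $WJ=I$ gives $\Gamma_{j,-j}=J_{j,-j}J_{-j,-j}^{-1}$.

To interpret $\Gamma$, write $e=u-\kappa(x;\theta^\star)$ for the deviation from informed play. By the implicit function theorem, the fit is a $C^1$ function of $(x,e_{-j})$ that equals $\theta^\star$ when $e_{-j}=0$. Hence, as $(x,e)\to(x^\star,0)$,
$$\begin{aligned}\vartheta^{(j)}_{-j}-\theta^\star_{-j}&=J_{-j,-j}^{-1}e_{-j}+o(\|e_{-j}\|),\\ \kappa_j(x;\vartheta^{(j)})-\kappa_j(x;\theta^\star)&=(\Gamma e)_j+o(\|e_{-j}\|).\end{aligned} \tag{8}$$
Thus $\Gamma$ describes how an agent deviates when it attributes the others' deviations to their objectives. The remainders vanish in the affine case.

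**Theorem 1** (Obstruction). *Let Assumption 1 hold, and let $\det M_{SS}<0$ for some $S$. Suppose each $j\in S$ uses an exact learning controller for which $\Sigma_{\{j\}}$ is asymptotically stable. Then $\Sigma_S$ is not asymptotically stable.*

*If, moreover, the controllers are $C^1$ and the Jacobian of each $\Sigma_{\{j\}}$ is Schur, then the Jacobian of $\Sigma_S$ has a real eigenvalue larger than one.*

The proof is in Appendix B. In the example,
$$\det M=1-\frac{225\cdot45}{39\cdot107}<0 .$$
At a given horizon, this sign survives small changes in the data. It also survives input bounds that are inactive along the steady-state plan. A controller designed for a larger family of unknown weights is also covered, as long as it is exact on the subfamily considered here.

For the converse, let $\mathcal P$ be the set of real $m\times m$ matrices $Y$ with $Y_{jj}=I$ for all $j$ and $\det Y_{SS}>0$ for all nonempty $S$. For scalar inputs, these are the P-matrices with unit diagonal. For $\alpha\in(0,1)$ and an integer $T\ge1$, define the *power-law MPG controller*
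$$u_{j,t}=\kappa_j\Big(x_t;\ \sum_{k=1}^Ta_k\vartheta^{(j)}_{t-k}\Big), \tag{9}$$
where $a_k=(-1)^{k+1}\binom{\alpha}{k}$ for $k<T$ and $a_T=1-\sum_{k<T}a_k$. The weights are positive, and before the cutoff they decay like $k^{-1-\alpha}$. In the affine case, (9) is an ordinary MPG controller with a weighted least-squares estimator.

**Theorem 2** (Characterization). *Let Assumption 1 hold.*

*(a) The game is smoothly learnable if and only if $M$ can be joined to $I$ by a continuous path in $\mathcal P$.*

*(b) If at most two agents have $m_i>1$, then learnability and smooth learnability are both equivalent to*
$$\det M_{SS}>0\quad\text{for every nonempty }S\subseteq N. \tag{10}$$

*(c) Suppose no $M_{SS}$ has an eigenvalue in $(-\infty,0]$. For scalar inputs this is equivalent to (10). Then, for every sufficiently small $\alpha$ and every $T\ge T_0(\alpha)$, the controllers (9) are exact and the Jacobian of every $\Sigma_S$ is Schur.*

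*In the affine case, the controllers constructed in (a)–(c) do not depend on the other agents' true types, and every $\Sigma_S$ is globally exponentially stable.*

The proof is in Appendix C. The certificate of [5] is a sufficient condition for global stability under one fixed profile of conjectures. Theorem 2 is a necessary and sufficient condition for the misalignment itself to be removable, locally and within the class (5). Condition (10) can be computed from one sensitivity analysis of the finite-horizon game.

The classical way to use positive principal minors is to give the loops widely separated speeds [17], [18]. That would require the agents to agree on a ranking, whereas (9) is the same rule for everyone. Its proof uses a polynomial that maps the unit disc into a thin region, an idea from summability methods for linear iterations [19].

Assumption 1(iii) requires an informative steady state. It fails for pure regulation to $x^\star=0$ with $q_i=0$, where types have no visible effect at rest. However, the proofs of Theorems 1 and 2 use nothing about $\kappa$ beyond Assumption 1. They also apply, with no plant state, to agents who observe each other's feedback gains and revise between episodes. The gains then replace the actions, and each type has the dimension of the corresponding gain.

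### C. The Role of the Horizon

Strong monotonicity constrains how entire plans depend on the costs. The matrix $J$ records only the first action of the plan. The next result shows that this distinction is harmless at the shortest horizon and decisive at long ones.

**Theorem 3.** *(a) Let $K=2$, let Assumption 1 hold, and let the equilibrium plan at $x^\star$ be interior. Then all eigenvalues of every $M_{SS}$ have positive real part, so the game is smoothly learnable.*

*(b) Fix any input dimensions, any real $M^\circ$ with identity diagonal blocks, and any $\varepsilon>0$. There are a plant with $A$ Schur and $B=I$, and stage costs in the affine case, with the following property. For all sufficiently large $K$, the game is a strongly monotone potential game, Assumption 1 holds, and $\|M-M^\circ\|<\varepsilon$.*

The proof is in Appendix D. Part (b) also shows that the shape of the memory in (9) matters. Take three agents with scalar inputs and
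$$M^\circ=\begin{bmatrix}1&3&0\\0&1&3\\3&0&1\end{bmatrix}.$$
Its principal minors are $1$ and $28$, and two of its eigenvalues have real part $-1/2$. Hence some potential game satisfies (10) while $M$ has an eigenvalue with negative real part. If all agents use (4), then (8) gives $e_{t+1}=(I-\eta_tM)e_t$. This diverges for almost all initial conjectures whenever $\sum_t\eta_t=\infty$. In this game, recursive least squares and every common forgetting factor fail, while (9) converges globally.

### D. Synchronized Learning

Time invariance cannot be dropped from Theorem 1. Periodic controllers are known to overcome limits of time-invariant ones [20], and here polynomial extrapolation [21] suffices.

**Proposition 1.** *In the affine case, under Assumption 1, define*
$$\sum_{k=0}^{L}p_kz^k=\prod_{\emptyset\ne S\subseteq N}\frac{\det(zI-\Gamma_{SS})}{\det M_{SS}} .$$
*Let the learners operate in synchronized rounds with steps $0,\dots,L$. At steps $1,\dots,L$, each adopts its latest fit as its conjecture. It starts the next round from $\sum_kp_k\vartheta_k^{(j)}$. Then, for every set of learners and all initial conjectures, all conjectures are correct from the second round on.*

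*Proof.* Let $S$ be the set of learners, so that $e$ vanishes outside $S$. By (8), $e_{S,k}=\Gamma_{SS}^ke_{S,0}$ within a round. The Cayley–Hamilton theorem gives $\sum_kp_ke_k=0$. Since $\sum_kp_k=1$, (8) yields $\sum_kp_k\vartheta_k^{(j)}=\theta^\star$. From then on $e=0$ and every fit is correct. ∎

In the motivating example some $p_k$ must be negative, because averaging fails there.

## IV. CONCLUSION

Near a nondegenerate steady state, with as many private parameters as inputs, one matrix governs whether time-invariant controllers can learn away misalignment. A negative block principal minor defeats all continuous learning controllers that come to rest, and such minors occur in stable potential games. For scalar inputs there is no other obstruction, and power-law averaging attains the limit.

Two questions remain open. With three or more vector-input agents, we do not know whether $\mathcal P$ is connected, which would reduce the path criterion to (10). We also do not have global conditions when input constraints become active during learning.

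## APPENDIX

### A. Derivation of the Motivating Example

We first treat a family that is also used in Appendix D. Let $d=m$ and $B=I=[E_1,\dots,E_n]$, and take
$$g_i=\|x-C_i\theta_i\|^2+\rho\|u_i\|^2,\qquad\rho>0, \tag{11}$$
without constraints. Up to a constant, this has the form (2). The Jacobian of the pseudo-gradient is $2(\rho I+\tilde B^\top\tilde B)$, where $\tilde B$ maps planned inputs to planned states. It is symmetric and positive definite, so the game is a strongly monotone potential game.

For $0\le k\le K-1$, the equilibrium conditions are
$$\rho u_k+\sum_{l=k+1}^{K-1}(A^\top)^{l-k-1}x_l=b_k,\qquad (b_k)_i=E_i^\top\sum_{l=0}^{K-2-k}(A^\top)^lC_i\theta_i .$$
In particular, $u_{K-1}=0$. Subtracting $A^\top$ times condition $k+1$ from condition $k$ gives
$$x_{k+1}+\rho(u_k-A^\top u_{k+1})=b_k-A^\top b_{k+1},\qquad 0\le k\le K-2. \tag{12}$$

In the example, $\rho=1/15$, $C_i=E_i$, and $A=4vw^\top$ with $v=(-1,1)^\top/\sqrt2$ and $w=(1,1)^\top/\sqrt2$. Since $A^2=0$ and $K\ge4$, we have $b_0=b_1=b:=\operatorname{diag}(-1,3)\,\theta$. The $v$-component of (12) is
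$$\tfrac{16}{15}\,v^\top u_k=v^\top b-4w^\top x_k,\qquad k=0,1.$$
Using $w^\top x_1=w^\top u_0$, the $w$-component at $k=0$ is
$$\tfrac{16}{15}\,w^\top u_0-\tfrac4{15}\,v^\top u_1=w^\top b-4v^\top b .$$
Eliminating $v^\top u_1$ gives $\frac{31}{15}w^\top u_0=w^\top b-\frac{15}4v^\top b$. The state gain is therefore $-\frac{15}{16}A$, and at $x_0=0$,
$$b=\Big(\tfrac{16}{15}I+ww^\top+A^\top\Big)u_0=\frac1{30}\begin{bmatrix}-13&75\\-45&107\end{bmatrix}u_0 .$$
Inverting this relation yields (6).

### B. Proof of Theorem 1

The proof has five parts. It computes the fixed-point index of $\Sigma_S$ from those of the loops $\Sigma_{\{j\}}$.

*1) Facts about the degree:* By degree we mean the local Brouwer degree at an isolated zero. We use homotopy invariance, the product rule, and the following two facts.

(F1) If $z^\star$ is an asymptotically stable fixed point of a continuous map $F$ in a finite-dimensional space, then $z-F(z)$ has degree $1$ at $z^\star$ [22].

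(F2) Let $a$ and $Z$ be continuous. If one of the maps
$$(y,z)\mapsto\big(a(y,z),\,z-Z(y)\big),\qquad y\mapsto a(y,Z(y))$$
has an isolated zero at $y=y^\star$, then so does the other, with the same degree.

To see (F2), first move $z$ linearly to $Z(y)$ inside $a$. Then move $Z(y)$ linearly to $Z(y^\star)$ in the second component. Neither homotopy changes the local zero set, and the resulting map is a product.

*2) Elimination of the plant:* In terms of $e=u-\kappa(x;\theta^\star)$, define
$$p(x,e)=x-Ax-B\big(\kappa(x;\theta^\star)+e\big),$$
$$G_j(\xi_j,x,e)=\Big(\xi_j-f_j\big(\xi_j,x,\kappa(x;\theta^\star)+e\big),\ \ e_j-h_j(\xi_j,x)+\kappa_j(x;\theta^\star)\Big).$$
With $e=0$ outside $S$, the equilibria of $\Sigma_S$ correspond to the zeros of $(p,(G_j)_{j\in S})$ in the variables $(x,(\xi_j,e_j)_{j\in S})$. Eliminating $e_S$ by (F2) leaves the identity minus the closed-loop map of $\Sigma_S$.

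We can eliminate $x$ instead. Since $A_\star$ is Schur, $\det(I-A_\star)>0$. Thus $p=0$ is locally solved by a $C^1$ map $x=X(e)$, and
$$p(x,e)=P(x,e)\,(x-X(e)),$$
with $P$ continuous and $P(x^\star,0)=I-A_\star$. On a small neighborhood, $P$ is homotopic to $I$ through invertible matrices. We may therefore replace $p$ by $x-X(e)$ and apply (F2).

Put $\bar G_j(\xi_j,e_j,e_{-j})=G_j(\xi_j,X(e),e)$. By (F1), asymptotic stability of $\Sigma_S$ implies that
$$(\xi_j,e_j)_{j\in S}\mapsto\big(\bar G_j(\xi_j,e_j,e_{-j})\big)_{j\in S} \tag{13}$$
has an isolated zero of degree $1$. Applied to singletons, this shows that each $\bar G_j(\cdot,\cdot,0)$, $j\in S$, has an isolated zero of degree $1$ at $(\xi_j^\star,0)$.

*3) Consequence of exactness:* Let $(\xi_j,e)$ be a zero of $\bar G_j$ near $(\xi_j^\star,0)$. Put $x=X(e)$ and $u=\kappa(x;\theta^\star)+e$, and let $\vartheta$ be agent $j$'s fit to $(x,u)$. Then $u_{-j}=\kappa_{-j}(x;\vartheta)$, so $(x,\xi_j)$ is an equilibrium against opponents who apply $\kappa_{-j}(\cdot\,;\vartheta)$. Exactness gives $u_j=\kappa_j(x;\vartheta)$. By (8), the zeros of $\bar G_j$ near $(\xi_j^\star,0)$ satisfy
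$$e_j=\Gamma_{j,-j}\,e_{-j}+o(\|e_{-j}\|). \tag{14}$$

*4) Degree of the coupled loop:* Introduce a copy $y$ of $e$, also zero outside $S$. By (F2), the map (13) has the same degree as
$$\big((\xi_j,e_j)_{j\in S},\,y_S\big)\mapsto\Big(\big(\bar G_j(\xi_j,e_j,y_{-j})\big)_{j\in S},\ \ y_S-e_S\Big).$$
Replace the last component by $y_S-(1-s)e_S-s\Gamma_{SS}y_S$, for $s\in[0,1]$. At a nearby zero, (14) gives $e_S=\Gamma_{SS}y_S+o(\|y_S\|)$. Hence $M_{SS}y_S=o(\|y_S\|)$, uniformly in $s$. Since $M_{SS}$ is invertible, $y_S=0$ on a small enough neighborhood. Part 2 then forces $(\xi_j,e_j)=(\xi_j^\star,0)$ for each $j\in S$. This homotopy therefore preserves the degree.

At $s=1$ the last component is $M_{SS}y_S$. Now shrink the argument $y_{-j}$ of each $\bar G_j$ linearly to zero. The last component still forces $y_S=0$ at every zero, so the degree is again preserved. The final map is the product of the maps $\bar G_j(\cdot,\cdot,0)$ and $M_{SS}$.

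Consequently, (13) has degree $\operatorname{sign}\det M_{SS}=-1$. By part 2, $\Sigma_S$ is not asymptotically stable.

*5) Smooth controllers:* In deviations from the rest point, the linearization has the form
$$x^+=A_\star x+Be,\qquad \xi_j^+=F_j\xi_j+F_j^xx+F_j^ee,\qquad e_j=H_j\xi_j+H_j^xx .$$
Let $\zeta$ denote the unit delay, and put $\Phi(\zeta)=\zeta(I-\zeta A_\star)^{-1}B$. For each learner $j$, define the block row
$$V_j(\zeta)=I_j-H_j^x\Phi-\zeta H_j(I-\zeta F_j)^{-1}(F_j^x\Phi+F_j^e),$$
where $I_j$ is block row $j$ of the identity. Let $\chi_S(\zeta)=\det(I-\zeta\mathcal A_S)$, where $\mathcal A_S$ is the Jacobian of $\Sigma_S$. Taking Schur complements gives
$$\chi_S=\chi_\emptyset\cdot\prod_{j\in S}\det(I-\zeta F_j)\cdot\det V_{SS}.$$
Let $U$ have block rows $V_{jj}^{-1}V_j$. Then
$$\det U_{SS}=\frac{\chi_S\,\chi_\emptyset^{|S|-1}}{\prod_{j\in S}\chi_{\{j\}}}. \tag{15}$$

The block $-U_{j,-j}$ is the transfer function from $e_{-j}$ to $e_j$ in $\Sigma_{\{j\}}$, with $e_{-j}$ treated as an external input. It vanishes at $\zeta=0$ and has no poles in $|\zeta|\le1$. For a small constant input $e_{-j}$, the implicit function theorem gives an equilibrium with $e_j=-U_{j,-j}(1)e_{-j}+o(\|e_{-j}\|)$. This equilibrium is a zero of $\bar G_j$, so (14) applies. Hence, in the block row of each learner,
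$$U(0)=I,\qquad U(1)=M. \tag{16}$$
If $\det M_{SS}<0$, then $\det U_{SS}$ vanishes at some $\zeta\in(0,1)$. By (15), $\chi_S(\zeta)=0$, so $1/\zeta>1$ is an eigenvalue of $\mathcal A_S$. ∎

### C. Proof of Theorem 2

*1) Necessity in (a):* Suppose the game is smoothly learnable. Every $\chi_S$ equals $1$ at $\zeta=0$ and has no zero in $[0,1]$, so it is positive there. The identities (15) and (16) did not use the sign of any minor. They show that $\zeta\mapsto U(\zeta)$, $\zeta\in[0,1]$, is a path in $\mathcal P$ from $I$ to $M$.

*2) The power-law filter:* Let $\varphi(\zeta)=\sum_{k=1}^Ta_k\zeta^k$, so that $\varphi(0)=0$ and $\varphi(1)=1$. We claim that for every $r>0$, all sufficiently small $\alpha$, and all $T\ge T_0(\alpha)$,
$$\operatorname{dist}\big(\varphi(\zeta),[0,1]\big)<r\qquad\text{for }|\zeta|\le1. \tag{17}$$
The untruncated series is $1-(1-\zeta)^\alpha$. Its coefficients are positive and sum to one, so $\varphi$ converges to it uniformly on the closed disc as $T\to\infty$. Write $1-\zeta=\sigma\exp(\mathrm i\beta)$ with $0\le\sigma\le2$ and $|\beta|\le\pi/2$. Then
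$$\big|(1-\zeta)^\alpha-\min(\sigma^\alpha,1)\big|\le 2^\alpha\alpha\pi/2+2^\alpha-1 .$$
The right side tends to zero with $\alpha$, which proves (17).

*3) Sufficiency in (a):* Let $Y(s)$ be a path in $\mathcal P$ with $Y(0)=I$ and $Y(1)=M$. The set $\mathcal P$ is open among matrices with identity diagonal blocks. By Weierstrass approximation, we may therefore take $Y$ to be polynomial with the same endpoints. Choose $r>0$ so that no polynomial $\det Y_{SS}(s)$ has a complex zero within distance $r$ of $[0,1]$. Choose $\varphi$ satisfying (17), and put
$$\sum_k\Delta_k\zeta^k=I-Y(\varphi(\zeta))-\varphi(\zeta)\Gamma .$$
This is a polynomial with zero diagonal blocks, $\Delta_0=0$, and $\sum_k\Delta_k=0$. Agent $j$ stores finitely many past fits and applies
$$u_{j,t}=\kappa_j\Big(x_t;\sum_ka_k\vartheta^{(j)}_{t-k}\Big)+\sum_k(\Delta_k)_{j,-j}\,J_{-j,-j}\,\vartheta^{(j)}_{-j,t-k}. \tag{18}$$

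This is a $C^1$ controller of the form (5), and at its rest point all stored fits equal $\theta^\star$. Against opponents who apply $\kappa_{-j}(\cdot\,;\theta)$, every new fit equals $\theta$. At an equilibrium the first term is then $\kappa_j(x;\theta)$ and the second vanishes. The controller is therefore exact.

Consider the linearization of $\Sigma_S$ after the initial memory has been overwritten. By (8),
$$e_{S,t}=\sum_{k\ge1}(a_k\Gamma+\Delta_k)_{SS}\,e_{S,t-k},$$
with $a_k=0$ for $k>T$. The characteristic function of this recursion is $\det Y_{SS}(\varphi(\zeta))$, which has no zero in $|\zeta|\le1$. Thus $e_t\to0$. The errors in the stored fits then tend to zero by (8), and so does the state deviation, since $A_\star$ is Schur. Every solution of the linearization decays, so $\mathcal A_S$ is Schur.

In the affine case, the closed loop equals its linearization. The design uses only $J$, which does not depend on the types. This proves the last statement of the theorem.

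*4) Proof of (c):* For $0<s\le1$, the matrix $(1-s)I+sM_{SS}$ is singular exactly when $-(1-s)/s$ is an eigenvalue of $M_{SS}$. Under the hypothesis, the straight path $Y(s)=I-s\Gamma$ therefore lies in $\mathcal P$. For this path all $\Delta_k$ vanish, and (18) reduces to (9).

A real matrix with no eigenvalue in $(-\infty,0]$ has positive determinant, so the hypothesis implies (10). Conversely, for scalar inputs, the coefficients of $\det(\lambda I+M_{SS})$ are sums of principal minors. Under (10), this polynomial has no root $\lambda\ge0$.

*5) Proof of (b):* Smooth learnability implies learnability. Learnability implies (10) by Theorem 1, since no $\det M_{SS}$ vanishes. By (a), it remains to join any $M\in\mathcal P$ to $I$ within $\mathcal P$.

Let $m_j=1$, and multiply the off-diagonal entries of row $j$ by $s\in[0,1]$. A block principal minor containing $j$ becomes
$$s\det M_{SS}+(1-s)\det M_{S\setminus j,\,S\setminus j}>0,$$
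where an empty determinant equals one. Once $s=0$, the off-diagonal entries of column $j$ affect no principal minor and can also be moved to zero. Doing this for each scalar-input agent leaves at most two coupled agents.

Suppose two remain, with off-diagonal blocks $X\in\mathbb R^{m_1\times m_2}$ and $X'\in\mathbb R^{m_2\times m_1}$, labeled so that $m_1\le m_2$. The only remaining condition is $\det(I-XX')>0$. After a small perturbation, $X$ has a right inverse $X^\dagger$. Real matrices with positive determinant form a path-connected set, so choose a path $Z(s)$ in that set from $I-XX'$ to $I$. Then
$$X'(s)=X'+X^\dagger\big(Z(0)-Z(s)\big)$$
satisfies $I-XX'(s)=Z(s)$. At the end of this path the product of the two blocks is zero, and both can be scaled to zero. ∎

### D. Proof of Theorem 3

*1) Horizon two:* The last planned input does not interact with the first. The first action therefore solves $H(\theta)u_0+c(x,\theta)=0$, where block row $i$ depends on $\theta$ only through $\theta_i$. Strong monotonicity gives $H+H^\top\succ0$. Each $H_{ii}$ is a Hessian, so it is symmetric.

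Differentiating in $\theta$ gives $HJ=\Lambda$, with $\Lambda$ block diagonal and invertible. Hence $W=\Lambda^{-1}H$ and $M=D^{-1}H$, where $D=\operatorname{blkdiag}(H_{ii})\succ0$. The matrix $M_{SS}$ is similar to $D_{SS}^{-1/2}H_{SS}D_{SS}^{-1/2}$, whose symmetric part is positive definite. Its eigenvalues have positive real part, and Theorem 2(c) applies.

*2) Choice of the plant:* Each principal minor of $M^\circ$ is a polynomial in the off-diagonal blocks that equals one at $I$. After an arbitrarily small perturbation of these blocks, all principal minors are nonzero.

We use the Fisher–Fuller theorem [18], [23]: if the leading principal minors of a real square matrix are nonzero, then left multiplication by a suitable real diagonal matrix makes all its eigenvalues real and positive. After scaling, we obtain a diagonal $D$ such that the eigenvalues of $DM^\circ$ exceed one. Set
$$A^\top=I-(DM^\circ)^{-1}.$$
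The eigenvalues of $A$ lie in $(0,1)$. Use the costs (11) with $C_i=(I-A^\top)E_i$. By Appendix A, this is a strongly monotone potential game at every horizon, and
$$(b_k)_i=\theta_i-E_i^\top(A^\top)^{K-1-k}E_i\theta_i .$$

*3) Estimates uniform in the horizon:* The right side of (12) has norm at most $c\|\theta\|$, with $c$ independent of $k$, $K$ and $\rho$. Since $u_k=x_{k+1}-Ax_k$ for $k\le K-2$ and $u_{K-1}=0$,
$$\|u_k-A^\top u_{k+1}\|\le(1+\|A\|)^2\max_{0\le l<K}\|x_l\| .$$
If $\rho(1+\|A\|)^2\le\frac12$, then (12) gives $\max_{0\le l<K}\|x_l\|\le2c\|\theta\|+\|x_0\|$. Substitute this bound into (12) at $k=0$, and use $x_1=A_\star x_0+J\theta$. We obtain
$$A_\star=O(\rho),\qquad J=I-A^\top+O(\rho)+O(\|A^{K-2}\|),$$
with constants independent of $K$ and $\rho$.

Choose $\rho$ small and then $K$ large. Then $A_\star$ is Schur, so a steady state exists, and $W$ is as close as desired to $DM^\circ$. The principal minors of $DM^\circ$ are nonzero, so the same holds for $W$ and for $J$. Thus Assumption 1 holds. Finally, the normalization (7) is continuous at $DM^\circ$ and maps it to $M^\circ$. ∎
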